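# Rerandomization via the BRAIN Can Take Exponential Time or Never Stop

Claude

*Autonomous unpublished manuscript*

## Abstract

Rerandomization seeks a treatment assignment whose Mahalanobis imbalance is at most a threshold $a$. The BRAIN algorithm of Lu, Liu, Lin and Wang replaces acceptance-rejection sampling by local search with random perturbations, and is much faster in their experiments. We prove that it can also be exponentially slower on i.i.d. data. The $p\ge2$ covariates code one uniformly distributed categorical variable whose missing values are imputed by the mean, and $a$ is a small constant times $1/n$. Acceptance-rejection sampling then needs $O_P(n^{p/2})$ draws. With probability at least $1-2^{-p}-\varepsilon$, BRAIN with its recommended tuning needs $e^{\Omega(\sqrt n)}$ steps if $p=2$ and $e^{\Omega(n)}$ steps if $p\ge3$. For every other fixed perturbation size it still needs $e^{\Omega(\sqrt n)}$ steps. For the recommended tuning, fixed $p$ and leverages of order $1/n$, no such example exists at thresholds of larger order. We also give a data set with three covariates on which, at the conventional threshold, acceptable assignments exist but the recommended BRAIN runs forever with probability above $0.96$.

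## 1 Introduction

Random assignment balances covariates on average, but a single assignment may be badly imbalanced. Rerandomization rules this out by requiring the Mahalanobis distance $M(W)$ between the two arms to be at most $a$ [1, 2]. Letting $a$ shrink with the sample size can improve precision further [3]. The classical implementation, acceptance-rejection sampling rerandomization (ARSRR), draws uniform assignments until one qualifies. This is costly when $a$ is small, particularly because a randomization test needs many independent assignments.

Faster methods improve one assignment step by step. They include greedy pair switching [4], Metropolis-type pair switching [5, 6] and Langevin dynamics [7]. Lu, Liu, Lin and Wang [8] treat the task as a binary quadratic program and propose BRAIN. It tries $L$ disjoint treated–control pairs and keeps the switches that lower $M$. If none does, it switches $S$ random pairs in order to leave the local minimum. They recommend $(L,S)=(n/2,1)$ and report speedups of up to three orders of magnitude over ARSRR.

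This evidence is empirical, and one would like a theorem to go with it. The weakest useful guarantees would be that BRAIN stops whenever an acceptable assignment exists, and that it takes polynomial time whenever ARSRR does. In this paper, we show that both fail.

Our main example has i.i.d. bounded covariates of fixed dimension $p\ge2$ and a threshold of order $1/n$. ARSRR takes polynomial time. For fixed $S$ and every $L$ above a constant, BRAIN needs $e^{\Omega(L)}$ steps if $S<p/2$ and $e^{\Omega(\sqrt n)}$ steps otherwise, with probability at least $1-2^{-p}-\varepsilon$. An upper bound for arbitrary covariates shows that the order $1/n$ cannot be raised when $p$ is fixed, leverages are $O(1/n)$ and $L\gg\sqrt n$. A second, deterministic example shows that BRAIN need not stop at all.

Exponential lower bounds for local search on binary quadratic functions are classical [9, 10]. They concern long descents on specially built objectives. Sudholt [11] constructed functions on which combinations of perturbation and local search are very sensitive to tuning. In our main example the objective is a convex quadratic of fixed rank, the data and the start are random, and blind sampling succeeds in polynomial time. We know of no earlier instance on which BRAIN is provably slower than ARSRR.

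When $S\ge p/2$, perturbation followed by descent acquires a systematic drift away from the acceptable set. This is a discrete form of the flashing ratchet of statistical physics [12]. We determine the sign of the drift by a monotone coupling of the kind used for attractive particle systems [13], and then apply a negative-drift argument as in [14].

## 2 Problem Setup

**Rerandomization.** There are $n=2m$ units with covariates $X_i\in\mathbb R^p$ and nonsingular sample covariance $S_{XX}$. An assignment $W\in\{0,1\}^n$ treats $m$ units. Put $x_i=\{(n-1)S_{XX}\}^{-1/2}(X_i-\overline X)$, so that $\sum_i x_i=0$ and $\sum_i x_ix_i^T=I_p$. The Mahalanobis distance is
$$M(W)=\frac{n-1}{n}\Big|\sum_i(2W_i-1)x_i\Big|^2 .$$
The maximum leverage is $h=\max_i|x_i|^2$. An assignment is *acceptable* if $M(W)\le a$. We write $P_a$ for the fraction of acceptable assignments, so ARSRR makes $1/P_a$ draws on average.

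**The BRAIN Algorithm.** BRAIN [8, Algorithm 1] starts from a uniform assignment and repeats the following *round*.

1. Draw an ordered list of $L\le m$ disjoint treated–control pairs uniformly at random.
2. Examine the pairs in order, and switch a pair if this strictly lowers $M$.
3. If nothing was switched, apply a *perturbation*: switch $S$ uniformly random disjoint pairs.

It tests for acceptability at the start, after each switch in step 2, and after each perturbation. Its run time $T\le\infty$ is the number of pairs examined in step 2 before it stops.

## 3 The Run Time of BRAIN

We first describe the covariates, then state the lower bounds, and finally show that the order of the threshold is the largest possible.

### 3.1 A Categorical Covariate with Missing Values

Let $k=p+1$. Each unit has a *label*, which is either a level $A\in\{1,\dots,k\}$ or $0$ for "missing". The covariates are the indicators of levels $1,\dots,p$. Missing entries are replaced by the observed column means, a standard device (see [15] for a discussion).

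Let $N_A$ be the number of units with label $A$, and let $t_A$ be the number of these that are treated. Write $N=(N_1,\dots,N_k)$ and $t=(t_1,\dots,t_k)$. A subscript $+$ denotes the sum of the coordinates.

The centered covariate columns span the vectors that vanish on missing units, are constant on levels, and sum to zero. Projecting $2W-1$ onto this space gives
$$M=\frac{4(n-1)}{n}\,Q(t),\qquad Q(t)=\sum_{A=1}^k\frac{(t_A-t_+N_A/N_+)^2}{N_A}=\sum_{A=1}^k\frac{t_A^2}{N_A}-\frac{t_+^2}{N_+}.\tag{1}$$

**Condition 1.** (i.i.d. labels) The number $p\ge2$ and the observation rate $\rho\in(0,1)$ are fixed. Labels are i.i.d. with probabilities $\pi_0=1-\rho$ and $\pi_1=\dots=\pi_k=\rho/k$.

### 3.2 Lower Bounds

Under this condition the naive method takes polynomial time.

**Proposition 1.** *Under Condition 1, if $a=\alpha/n$ for any fixed $\alpha>0$, then $1/P_a=O_P(n^{p/2})$.*

BRAIN does not. In the next theorem, the probability is over both the covariates and the algorithm.

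**Theorem 1.** *Assume Condition 1, and fix $S\ge1$ and $\varepsilon>0$. There are constants $\alpha_0,c,L_0>0$ with the following property. For all large even $n$, all $a\le\alpha_0/n$ and all $L_0\le L\le n/2$, each applicable bound below holds with probability at least $1-2^{-p}-\varepsilon$.*

*(a) If $S<p/2$, then $T\ge e^{cL}$.*

*(b) If $S\ge\lfloor p/2\rfloor$, then $T\ge e^{c\sqrt n}$.*

The two cases cover every $S$. The recommended tuning needs $e^{\Omega(n)}$ steps once $p\ge3$. For $p=2$ or $3$, part (b) applies to every fixed $S$ and every $L\ge L_0$. The term $2^{-p}$ is the limiting probability that all level sizes have the same parity.

The mechanism is as follows. By (1), $M$ vanishes on the line through $N$, which is the floor of a valley. An integer vector $t$ is acceptable only if it lies very close to this floor. Sampling noise tilts the floor by about $n^{-1/2}$ from the lattice direction $(1,\dots,1)$. The local pattern of lattice points therefore changes slowly, over stretches of length about $\sqrt n$.

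ARSRR samples the whole central part of the valley. BRAIN descends to one place and must then walk along the floor. We show that on each side of it lies a stretch where perturbations are either always undone or, on average, send it back.

### 3.3 Sharpness of the Threshold

The next bound makes no distributional assumption.

**Theorem 2.** *For any covariates and any $S$, if $a\ge256p^2h$, then*
$$\mathbb P(T>u)\le\frac{6n\sqrt{ph}}{u}\qquad\text{for every integer }1\le u\le\min\{L,\,1/(32h)\}.$$

Suppose that $p$ is fixed, $h=O(1/n)$ and $L/\sqrt n\to\infty$. Then $T=O_P(\sqrt n)$ as soon as $a\ge C/n$ for a large enough constant $C$. No covariates in this class can therefore produce a slowdown at a threshold of larger order.

Under Condition 1, $nh\to p/\rho$ in probability. For $p\ge3$, lowering $a$ by a constant factor thus takes the recommended BRAIN from $O_P(\sqrt n)$ steps to $e^{\Omega(n)}$ steps, with the probability stated in Theorem 1.

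## 4 An Example on Which BRAIN Never Stops

With rare levels, BRAIN can fail outright, and at a conventional threshold.

**Theorem 3.** *Take the covariates of Section 3.1 with the level sizes below, all other units being missing. Let $0\le a\le1/30$.*

*(a) Let $N=(4,4,4,5)$ and $n\ge34$. Acceptable assignments exist, and $1/P_a<10^5$ if $n\ge500$. With $(L,S)=(n/2,1)$,*
$$\mathbb P(T=\infty)\ge 247/256>0.96 .$$

*(b) Let $k=\lfloor(m-1)/2\rfloor$ and $N=(2,\dots,2,3)$. Acceptable assignments exist. Uniformly over all $(L,S)$ with $3S+(n/2-L)<n/8-2$, we have $\mathbb P(T=\infty)=1-O(1/n)$.*

Part (a) has three covariates and covers $a\approx0.0243$, the $0.001$ quantile of $\chi_3^2$. These are the dimension and threshold of the clinical trial example in [8]. Part (b) allows perturbations of size proportional to $n$.

The obstruction is the rule that triggers a perturbation. Reaching an acceptable assignment requires several perturbations to accumulate. At the intermediate states, however, every possible list contains an improving pair, so no further perturbation is applied.

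## 5 Conclusion

The speed of BRAIN cannot be turned into a general guarantee relative to ARSRR, even for i.i.d. bounded covariates in dimension two. Termination cannot be guaranteed either, so statements about the output of BRAIN must in general be read conditionally on its stopping. Restarts [16] remove both failures. If the search restarts from a fresh uniform assignment after every $n$ examined pairs, the expected number of starts is at most $1/P_a$.

**Limitations.** Theorem 1 and Proposition 1 are asymptotic, and their constants may be poor. Theorem 1 does not cover $p=1$, $L<L_0$ or growing $S$, and we do not prove that its exponents are optimal. In Theorem 3 the acceptable assignments are extreme, since they put all observed units in one arm. Those counted in Proposition 1 treat a fraction $1/2+O(n^{-1/2})$ of every level.

# Appendix

Appendix A describes the valley and proves Proposition 1. Appendix B analyzes one perturbation and the following descent in a limiting model. Appendices C–E prove Theorems 1–3.

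## A The Geometry of the Valley

Assume Condition 1. Let $\mathbf 1=(1,\dots,1)\in\mathbb R^k$, let $\Pi$ be the orthogonal projection onto $V=\mathbf 1^\perp$, and let $\Lambda=\Pi\mathbb Z^k$, a lattice of rank $p$. Define
$$w=\frac{N}{N_+},\qquad g=\sqrt n\,\Pi w,\qquad z(t)=t-t_+w\in V,\qquad \sigma(t)=\frac{t_+-N_+/2}{\sqrt n}.$$
Thus $\sigma$ is the position along the valley and $z$ is the offset from its floor. Applying $\Pi$ to $z(t)=t-N/2-\sigma(t)\sqrt n\,w$ gives
$$z(t)=\Pi t+\phi(\sigma(t)),\qquad\text{where }\ \phi(s)=-\tfrac12\Pi N-sg.\tag{2}$$

By the central limit theorem, $g$ converges in law to a nondegenerate Gaussian vector $G$ on $V$. Given $\varepsilon>0$, choose $\Gamma\ge1$ so that for large $n$, with probability at least $1-\varepsilon$,
$$|g|\le\Gamma\quad\text{and}\quad|N_A-n\pi_A|\le\Gamma\sqrt n\quad(0\le A\le k).\tag{3}$$
All error terms below are uniform over data satisfying (3). For such data, (1) gives
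$$M=(1+o(1))\,\frac{4k}{\rho n}\,|z(t)|^2.\tag{4}$$

We write $\operatorname{dist}$ for the distance in the torus $V/\Lambda$.

**Lemma 1.** *Fix $\xi\in V$, $0<\eta\le1$ and $K,\varepsilon>0$. The following hold for large $n$.*

*(i) There is a constant $K'$ such that, with probability at least $1-\varepsilon$, some $s\in(K,K')$ has $\operatorname{dist}(\phi(s),\xi)<\eta/2$.*

*(ii) There is a constant $r>0$ such that, with probability at least $1-2^{-p}-\varepsilon$, $\operatorname{dist}(\phi(s),0)>r$ for all $|s|\le K$.*

*(iii) Assume (3), let $s$ be as in (i), and put $J=\lfloor\eta\sqrt n/(2k\Gamma)\rfloor-1$. There is $t^0\in\mathbb Z^k$ such that the points $t^j=t^0+j\mathbf 1$, $0\le j\le J$, satisfy $|z(t^j)-\xi|\le\eta$ and $|\sigma(t^j)-s|\le1/2$.*

*Proof.* Modulo $\Lambda$, the point $\phi(0)$ is one of the $2^p$ elements $\omega$ of $\frac12\Lambda/\Lambda$. It is zero exactly when $N_1,\dots,N_k$ have equal parity. For every nonempty set $F$ of levels,
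$$\mathbb E(-1)^{\sum_{A\in F}N_A}=(1-2|F|\rho/k)^n\to0 .$$
So the parities are asymptotically uniform, and $\mathbb P(\phi(0)\in\Lambda)\to2^{-p}$.

Almost surely, $G$ is orthogonal to no nonzero vector of the dual lattice. By Kronecker's theorem, each half-line $\{\omega-sG:s>K\}$ is then dense in the torus. Hence the property in (i) holds for $G$, simultaneously for all $\omega$, with probability tending to one as $K'\to\infty$.

Since $p\ge2$, almost surely $G$ is parallel to no nonzero lattice vector. For $\omega\ne0$, the compact segment $\{\omega-sG:|s|\le K\}$ then avoids zero. Hence the property in (ii) holds for $G$, simultaneously for all $\omega\ne0$, with probability tending to one as $r\to0$.

Both properties define open sets of vectors $G$, so the portmanteau theorem gives (i) and (ii).

For (iii), choose $t^0$ with $|\Pi t^0+\phi(s)-\xi|<\eta/2$. Adding a multiple of $\mathbf 1$, we may assume $|\sigma(t^0)-s|\le k/\sqrt n$. Then $|\sigma(t^j)-s|\le k(J+1)/\sqrt n\le\eta/(2\Gamma)$, and (2) gives the claim. ∎

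**Proof of Proposition 1.** Choose $\eta\le1$ with $4k\eta^2/\rho<\alpha$, and apply Lemma 1(i) and (iii) with $\xi=0$. With probability at least $1-2\varepsilon$, this gives $\Omega(\sqrt n)$ count vectors, which are acceptable by (4).

Each of them has $|t_A-N_A/2|=O(\sqrt n)$ for all $A$, including $t_0=m-t_+$. By Stirling's formula, a uniform assignment has these counts with probability
$$\binom nm^{-1}\prod_{A=0}^k\binom{N_A}{t_A}=\Omega(n^{-k/2}).$$
Therefore $P_a=\Omega(n^{-p/2})$, with a constant depending on $\varepsilon$. ∎

## B The Limiting Cycle

Switching a treated unit with label $A$ and a control unit with label $B$ adds the *move* $e_B-e_A$ to $t$, where $e_0=0$. For levels $A\neq B$, we call $e_A$ a *raise*, $-e_A$ a *lowering*, and $e_B-e_A$ a *transfer*.

For $\xi\in V$ and $y\in\mathbb Z^k$, let $E_\xi(y)=|\xi+\Pi y|^2$. Direct expansion gives
$$\begin{aligned}
E_\xi(y+e_A)-E_\xi(y)&=\tfrac2k\,(p/2+ky_A-y_++k\xi_A),\\
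E_\xi(y-e_A)-E_\xi(y)&=\tfrac2k\,(p/2-ky_A+y_+-k\xi_A),\\
E_\xi(y+e_B-e_A)-E_\xi(y)&=2\,(1+y_B-y_A+\xi_B-\xi_A).
\end{aligned}\tag{5}$$
Call $\xi$ *admissible* if $k(\max_A\xi_A-\min_A\xi_A)<1$ and $2k\langle\xi,v\rangle\notin\mathbb Z$ for every nonzero move $v$. In that case no increment in (5) vanishes.

For admissible $\xi$, the local minima of $E_\xi$ are exactly the multiples of $\mathbf 1$. Indeed, at such points all three increments are positive, because $|k\xi_A|<1\le p/2$. If $\max y-\min y\ge2$, a transfer improves. If $\max y-\min y=1$, take $y_A=y_B+1$. The increments for lowering $A$ and for raising $B$ sum to $\frac2k\{-1+k(\xi_B-\xi_A)\}<0$, so one of them improves.

The *limiting cycle* starts at $y=0$ and uses i.i.d. moves $e_B-e_A$ with $(A,B)\sim\pi\otimes\pi$. It applies the first $S$ moves unconditionally, and each later move only if it lowers $E_\xi$. Since $E_\xi$ takes finitely many values below any bound, the number of applied moves is bounded. Almost surely the cycle ends at $Z\mathbf 1$ for a bounded random integer $Z$.

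**Lemma 2.** *(a) If $S<p/2$, there is an admissible $\xi$ for which $Z=0$ always. (b) If $S\ge\lfloor p/2\rfloor$, there is an admissible $\xi$ for which $\mathbb EZ<0$.*

*Proof of (a).* Take any admissible $\xi$ with $\max_A|k\xi_A|<1/2$. After the first $S$ moves, the positive coordinates of $y$ sum to at most $S$. Improving moves preserve this bound, for the following reasons.

- An improving transfer from $A$ to $B$ has $y_A>y_B$, so it does not increase the sum.
- Raising a level with $y_A\ge0$ is not improving, by (5) and $y_+\le S\le(p-1)/2$.
- No other move can increase the sum.

The same argument applies to the negative coordinates. Hence $k|Z|\le S$, and $Z=0$.

*Proof of (b).* Choose $\xi\in V$ with
$$k\xi_1=3/5,\qquad 0>k\xi_2>\dots>k\xi_k>-2/5 .$$
This is possible because $k\ge3$, and such a $\xi$ is admissible.

Define the reflection $(Ry)_A=-y_{k+1-A}$. The vector $R\xi$ is also admissible and decreasing. The map $R$ preserves the law of a move, sends $\mathbf 1$ to $-\mathbf 1$, and satisfies $E_{R\xi}(Ry)=E_\xi(y)$. So the cycles for $\xi$ and $R\xi$ have opposite values of $\mathbb EZ$. It suffices to show that these values differ.

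The two cycles have the same rule for transfers. A transfer from $A$ to $B$ is accepted exactly when $y_A-y_B\ge2$, or when $y_A-y_B=1$ and $A<B$. For the other moves, put $\kappa=\lfloor p/2\rfloor$ and $b_A(\xi)=\kappa+\lceil-p/2-k\xi_A\rceil$. By (5),
$$\text{raise }A\iff ky_A-y_++\kappa<b_A,\qquad\text{lower }A\iff ky_A-y_++\kappa\ge b_A+p.\tag{6}$$
The threshold vectors are as follows.

| | $b(\xi)$ | $b(R\xi)$ |
|---|---|---|
| $p$ even | $(0,1,\dots,1)$ | $(0,\dots,0,1)$ |
| $p$ odd | $(-1,0,\dots,0)$ | $(0,\dots,0,1)$ |

In each row the vectors are ordered coordinatewise. Call them $b\le b'$, and run the corresponding cycles $y$ and $y'$ with the same moves.

*The order $y\le y'$ is preserved.* A raise of $A$ could break it only if $y_A=y'_A$ and only $y$ accepts. But then $ky'_A-y'_+\le ky_A-y_+$, so $y'$ also accepts by (6). In the same way, if $y_A=y'_A$ and $y'$ accepts a lowering of $A$, then so does $y$.

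If only $y$ accepts a transfer from $A$ to $B$, then $y_A-y_B>y'_A-y'_B$, which forces $y_B<y'_B$. If only $y'$ accepts it, then similarly $y_A<y'_A$. The order survives in both cases. Hence $Z\le Z'$.

*The inequality is strict with positive probability.* Choose a set $F$ of $\kappa$ levels and a level $B\notin F$ such that $b'_B=1$ and $b\le0$ outside $F$. For even $p$, take the last $\kappa$ levels and $B=2$. For odd $p$, take the first $\kappa$ levels and $B=k$.

Since $S\ge\kappa$, the first $S$ moves lead to the indicator vector of $F$ with positive probability. Suppose the next moves raise $B$, then raise the other levels outside $F$, and then lower the levels in $F$.

At an indicator vector with $i$ ones, (6) says that a zero coordinate $A$ is raised exactly when $i+b_A>\kappa$. A unit coordinate $A$ is lowered exactly when $i+b_A\le\kappa+1$. Since $b'\ge0$ and $b'_B=1$, the cycle $y'$ accepts all the raises and ends at $\mathbf 1$. The cycle $y$ rejects them all. Since $b\le1$, it then accepts all the lowerings and ends at $0$.

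Thus $\mathbb EZ<\mathbb EZ'=-\mathbb EZ$. ∎

## C Proof of Theorem 1

Let the rounds continue forever, ignoring the stopping rule. Put $H=\lceil e^{cL}\rceil$ in case (a) and $H=\lceil e^{c\sqrt n}\rceil$ in case (b). We show that no acceptable assignment is reached within $H$ examined pairs, except with probability $2^{-p}+O(\varepsilon)$. Rescaling $\varepsilon$ then gives the theorem.

Take $\xi$ from the relevant part of Lemma 2. Condition on data satisfying (3), and let $n$ be large.

**Step 1: local facts.** Define the *height*
$$f(t)=\Big(\sum_{A}\frac{z_A(t)^2}{kw_A}\Big)^{1/2}=(1+o(1))\,|z(t)| .$$
By (1), $M$ is proportional to $f^2$. One switch changes $f$ by at most $2$ and $\sigma$ by at most $n^{-1/2}$.

**(F1)** *If $f(t)\ge2k$, some move lowers $f$ by at least $1/(2k)$.*

To see this, note that $z$ sums to zero, so its largest coordinate satisfies $z_A\ge|z|/k$. Lowering $A$ changes $f^2$ by
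$$-\frac{2z_A}{kw_A}+\frac{1/w_A-1}{k}\le-(2-o(1))\frac fk+1\le-\frac fk .$$

Next, let $\mu>0$ be the least distance from $2\langle\xi,v\rangle$ to $k^{-1}\mathbb Z$ over nonzero moves $v$. Put $\eta=\mu/8$ and $\delta=\mu/(8k)$.

**(F2)** *Let $|z(t^*)-\xi|\le\eta$, and let $y$ range over a fixed finite set. A move improves at $t^*+y$ exactly when it lowers $E_\xi$ at $y$. It then lowers $f^2$ by at least $\mu/2$.*

Indeed, $f(t^*+y)^2=|z(t^*)+\Pi y|^2+o(1)$. So the increments of $f^2$ and $E_\xi$ under a nonzero move differ by at most $2\sqrt2\,\eta+o(1)<\mu/2$. Those of $E_\xi$ have absolute value at least $\mu$.

Call a state *central* if $|t-N/2|\le n^{2/3}$. This holds whenever $\sigma=O(1)$ and $f=O(\sqrt n)$. Put $\pi_*=\min_{0\le A\le k}\pi_A$ and $\beta=\pi_*^2/4$. An examination is *regular* if the current state is central and fewer than $\pi_*n/8$ pairs of the current round have been examined. Each arm then contains at least $\pi_*n/4$ unexamined units of each label, which gives the last fact.

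**(F3)** *At a regular examination, each move is proposed with conditional probability at least $\beta$.*

**Step 2: long steep stretches are unlikely.** Call a state *steep* if some move lowers $f$ by at least $\delta$. By (F1), every other state has $f<2k$. Require $L_0\ge16S/(\beta\delta)$. If a pair is about to be examined at height $f\le\beta\delta u/4-2S$, then
$$\mathbb P(\text{the next }u\text{ examinations are all regular and at steep states}\mid\text{past})\le e^{-\beta u/8}.\tag{7}$$

To prove this, note that perturbations add at most $2S(u/L+1)\le\beta\delta u/8+2S$ to $f$ during this time. Since $f\ge0$, fewer than $\beta u/2$ examinations can lower $f$ by $\delta$ or more. By (F3), each regular examination at a steep state does so with conditional probability at least $\beta$. The Chernoff bound gives (7).

**Step 3: the first descent and the wall.** Initially $\mathbb E|t-N/2|^2\le n/4$. So with probability at least $1-\varepsilon$, the start has $\sigma=O(1)$ and $f=O(\sqrt n)$. Apply (7) with $u$ a large multiple of $\sqrt n$. These first $u$ examinations are regular and involve at most $2u$ switches. Hence there is a constant $K$ such that, with probability at least $1-2\varepsilon$, the process examines a pair at a non-steep state before $|\sigma|$ exceeds $K$. We work on this event.

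Apply Lemma 1(i) to find $s\in(K+1,K')$, and then Lemma 1(ii) to the interval $[-K'-1,K'+1]$. Both conclusions hold except with probability $2^{-p}+2\varepsilon$. Put $\alpha_0=3kr^2/\rho$. By (2) and (4), no state with $|\sigma|\le K'+1$ is acceptable.

Take $t^0,\dots,t^J$ from Lemma 1(iii), so that $J=\Theta(\sqrt n)$, and let $\ell(t)=(t_+-t^0_+)/k$. The *wall* is the set of states with $0\le\ell\le J$. It lies within $K<\sigma<K'+1$.

We stop the process when $|\sigma|$ first reaches $\sigma(t^J)$. The symmetry $W\mapsto1-W$ reverses the sign of $\sigma$. It therefore suffices to bound the probability of stopping at $\ell=J$ within $H$ examinations.

A wall state of bounded height is $t^j+y$, where $j=\lfloor\ell\rfloor$ and $y$ lies in a fixed finite set. So (F1), (F2) and Appendix B give two conclusions.

- The points $t^j$ are local minima, and all other wall states are steep.
- A sequence of improving switches from a wall state with $f\le2k+2S$ has length at most a constant $R_0$.

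**Step 4: the process cannot skip the local minima.** Put $u_0=\lfloor J/8\rfloor$. We claim that, except with probability $\varepsilon$, the following holds within $H$ examinations. Whenever $\ell$ passes from below $J/4$ to above $J/2$, a pair is examined on the way at some $t^j$ with $J/4\le j\le J/2$.

First consider case (a), or case (b) with $L\ge\sqrt n$. Call a perturbation *premature* if it is applied at a central state that is not a local minimum. By (F3), a round ends in this way with probability at most $(1-\beta)^{\pi_*L/8}$. For small $c$ and large $L_0$, a union bound excludes premature perturbations in the first $H$ rounds, except with probability $\varepsilon$.

After the first descent, $f$ then stays at most $2k+2S$. A passage that violates the claim would consist of at most $S$ perturbation switches followed by at most $R_0$ improving switches. This is impossible for large $n$.

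Now consider case (b) with $L<\sqrt n$. Every examination at a central state is regular. The $u_0$ examinations following one at a non-steep state begin at height at most $2k+2S$, and their states are central. By (7) and a union bound, they always include another non-steep state, except with probability $He^{-\beta u_0/8}$. This is $o(1)$ for small $c$.

Consecutive examinations at non-steep states are therefore separated by at most $2u_0$ switches, which change $\ell$ by at most $J/(4k)$. Every passage contains such an examination with $J/4\le\ell\le J/2$, and the claim follows.

**Step 5: the process cannot cross the wall.** Once a pair is examined at $t^j$, nothing changes until the next perturbation. A *cycle* starts with that perturbation and ends when a pair is next about to be examined at a local minimum.

In case (a) there are no premature perturbations. By (F2) and Lemma 2(a), every cycle from $t^j$ has bounded length and returns to $t^j$. So $\ell$ does not reach $J$, which proves (a).

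In case (b), consider a cycle from $t^j$ with $J/4\le j\le3J/4$. Let $U$ be the number of pairs it examines, and call it *short* if $U<u_0$. Its first $\min(U,u_0)$ examinations are regular, because a new round begins after the perturbation. They take place at steep wall states. By (7),
$$\mathbb P(U\ge u)\le e^{-\beta u/8}\quad\text{for all }u\text{ between a constant and }u_0.\tag{8}$$

A short cycle stays in the wall and ends at $t^{j+\Delta}$ with $|\Delta|\le S+2U$. By Lemma 2(b), we can fix $0<\lambda\le\beta/64$ with $\mathbb Ee^{\lambda Z}<1$. By (8), $\mathbb E[e^{2\lambda\Delta};U<u_0]\le C$ for a constant $C$ that does not depend on $n$, $j$ or $L$.

Fix $\varepsilon'>0$. Choose $R_1$ so that the limiting cycle ends within $S+R_1$ moves, except with probability $\varepsilon'/2$, and require $L_0>R_1$. The labels of the $S$ perturbed pairs and the next $R_1$ examined pairs are within total variation distance $o(1)$ of i.i.d. draws from $\pi\otimes\pi$. By (F2), we can couple the two cycles so that the actual one is short and has $\Delta=Z$, except with probability $\varepsilon'$. For small $\varepsilon'$, the Cauchy–Schwarz inequality gives
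$$\mathbb E[e^{\lambda\Delta};U<u_0]\le\mathbb Ee^{\lambda Z}+\sqrt{C\varepsilon'}\le1 .$$

Consider $e^{\lambda j}$ along successive cycles. Set it to zero at the first cycle that is not short, and stop it when $j$ leaves $[J/4,3J/4]$. This is a nonnegative supermartingale. Starting from $j\le J/2$, short cycles therefore exit above $3J/4$ with probability at most $e^{-\lambda J/4}$.

Suppose $\ell$ reaches $J$, and apply Step 4 to its last passage from below $J/4$. Then either such an upward exit occurs, or some cycle starting in $[J/4,3J/4]$ is not short. There are at most $H$ cycles, so the total probability is at most
$$H\big(e^{-\lambda J/4}+e^{-\beta u_0/8}\big).$$
This is $o(1)$ for small $c$, which proves (b). ∎

## D Proof of Theorem 2

Let $D=\sum_i(2W_i-1)x_i$. Suppose that fewer than $u$ pairs have been examined and BRAIN has not stopped. It is then in its first round, and $|D|>16p\sqrt h$.

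Each arm has the same number $m'$ of unexamined units. Since $h\ge1/n$, we have $u\le n/32$ and $m'\ge15n/32$. The next treated unit $i$ and control unit $j$ are independent and uniform among the unexamined ones.

Put $y_l=\langle x_l,D/|D|\rangle$. Then $|y_l|\le\sqrt h$, $\sum_ly_l=0$ and $\sum_ly_l^2=1$. Let $Y_t$ and $Y_c$ be the sums of $y_l$ over the unexamined treated and control units. At most $2u$ units have been examined, so
$$|Y_t+Y_c|\le2u\sqrt h,\qquad Y_t-Y_c\ge|D|-2u\sqrt h .$$
In particular $Y_tY_c\le u^2h$. Conditionally on the past,
$$\mathbb E(y_i-y_j)\ge-\frac1{16m'\sqrt h},\qquad\mathbb E(y_i-y_j)^2\ge\frac{1-2uh}{m'}-\frac{2u^2h}{m'^2}\ge\frac7{8m'},\qquad\mathbb E|x_i-x_j|^2\le\frac{2p}{m'} .$$
Since $|y_i-y_j|\le2\sqrt h$, the middle bound gives $\mathbb E|y_i-y_j|\ge7/(16m'\sqrt h)$.

A switch replaces $D$ by $D'=D-2(x_i-x_j)$, and $|D|-|D'|\ge(|D|^2-|D'|^2)/(2|D|)$. So the examination lowers $|D|$ by at least
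$$2\max(y_i-y_j,0)-\frac{2|x_i-x_j|^2}{|D|} .$$
The conditional expectation of this quantity is at least $(7-1-4)/(16m'\sqrt h)\ge1/(4n\sqrt h)$.

Initially $\mathbb E|D|\le\sqrt{pn/(n-1)}\le\sqrt{2p}$. Summing the expected decreases gives $\mathbb E\min(T,u)\le6n\sqrt{ph}$, and Markov's inequality completes the proof. ∎

## E Proof of Theorem 3

Call a level *empty* if $t_A=0$, and let $q$ be the number of empty levels.

**Lemma 3.** *Let $\nu=\min_{A\ge1}N_A$, and assume $\max_{A\ge1}N_A<3\nu$. Let $d$ be an integer with*
$$(2k-2d-1)\nu\ge N_+\qquad\text{and}\qquad(d-S+1)(\nu+1)>k+m-L.\tag{9}$$
*If $q\le d$ at the start, then $q\le d$ forever.*

*Proof.* One switch increases $q$ by at most one. Also, $q\le d$ implies $t_+\ge k-d$.

A switch that increases $q$ removes the last treated unit of some level $A$. It treats either a missing unit or a unit of another level $B$ with $t_B\ge1$. By (1), it changes $Q$ by
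$$-\frac1{N_A}+\frac{2t_+-1}{N_+}\ge0\qquad\text{or}\qquad-\frac1{N_A}+\frac{2t_B+1}{N_B}>0,$$
respectively. So improving switches do not increase $q$ while $q\le d$.

It remains to exclude a perturbation when $d-S<q\le d$. Consider a pair whose control unit lies in an empty level $B$. If its treated unit is missing, or lies in a level $A$ with $t_A\ge2$, the switch changes $Q$ by
$$\frac1{N_B}-\frac{2t_++1}{N_+}<0\qquad\text{or}\qquad\frac1{N_B}-\frac{2t_A-1}{N_A}<0,$$
respectively. The pair can therefore fail to improve only if its treated unit is the sole treated unit of its level. There are at most $k-q$ such units.

Any list of $L$ disjoint pairs contains at least $q\nu-(m-L)$ control units from empty levels. By (9), this exceeds $k-q$. So every list contains an improving pair, and the round ends without a perturbation. ∎

By symmetry, Lemma 3 also applies to the number of levels with no control unit. We shall also use Lagrange's identity
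$$Q(t)=\frac1{N_+}\sum_{A<B}\frac{(t_AN_B-t_BN_A)^2}{N_AN_B}.\tag{10}$$

*Part (a).* If $t_1,t_2,t_3$ are not all equal, (10) gives $Q\ge1/17$. Otherwise $Q=3(5t_1-4t_4)^2/340$. So $M=0$ if $t\in\{0,N\}$, and in all other cases $M\ge\frac{33}{34}\cdot\frac3{85}>\frac1{30}$.

The acceptable assignments are thus those that put all $17$ observed units in one arm. Hence
$$P_a=2\prod_{i=0}^{16}\frac{m-i}{n-i}\ge2^{-16}\Big(1-\frac{136}{n-16}\Big).$$
The product is positive for $n\ge34$, and the lower bound exceeds $10^{-5}$ for $n\ge500$.

Lemma 3 applies with $d=1$, since (9) reads $20\ge17$ and $5>4$. So BRAIN can stop only if, at the start, two levels lie entirely in the same arm. This has probability at most
$$2\sum_{A<B}2^{-N_A-N_B}=2\,(3\cdot2^{-8}+3\cdot2^{-9})=\frac{9}{256}.$$

*Part (b).* Here $N_+=2k+1\le m$, so $t=0$ and $t=N$ are feasible and have $M=0$. For any other $t$, the fractions $t_A/N_A$ are not all equal. At least $k-1$ terms of the sum in (10) are then at least $1/6$. The condition on $(L,S)$ forces $n>40$, so $Q\ge1/18$ and $M>1/30$.

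Take $d=\lfloor k/2\rfloor-1$. The first inequality in (9) holds because $2(k+1)\ge N_+$. The second holds because
$$3S+m-L<n/8-2\le(k-3)/2\le3\lfloor k/2\rfloor-k .$$

Initially, $q$ is a sum of $k$ negatively correlated indicators, each with mean at most $1/4$. Chebyshev's inequality gives $\mathbb P(q>d)=O(1/n)$. The same bound holds for the number of levels with no control unit. Outside these two events, Lemma 3 shows that BRAIN never reaches $t=0$ or $t=N$. ∎
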